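# A SHORT PROOF OF FINITE-LENGTH CONVERGENCE FOR QUADRATIC MAJORIZATION-MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robini, Wang, and Zhu proved that a bounded sequence generated by inexact quadratic majorization-minimization has finite length and a stationary limit, provided the surrogates vary continuously and the objective is a differentiable Kurdyka-Łojasiewicz (KL) function. We give a short, self-contained proof under the same hypotheses. The usual arguments first place a whole tail of the sequence in a region where one KL inequality holds. This step can be omitted: the gradient norms at the iterates lying in a small ball are summable however often the sequence leaves the ball, and finitely many such balls cover the sequence. We also recover the convergence rates for tame subanalytic $\mathscr C^1$ objectives and, under a nondegeneracy condition on the directions of approach, for $\mathscr C^2$ objectives.

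*2020 Mathematics Subject Classification.* 65K05, 90C26.

*Key words and phrases.* Majorization-minimization, Kurdyka-Łojasiewicz inequality, finite length.

## 1. Introduction

A majorization-minimization (MM) method lowers an objective $f:\mathbb R^n\to\mathbb R$ by lowering an upper bound that agrees with $f$ at the current iterate [1]. In quadratic MM (QMM), as studied by Robini, Wang, and Zhu [2], the bound is a positive definite quadratic, and each step achieves at least a fixed fraction of its largest possible decrease. Their central result [2, Theorem 8.4] concerns a bounded QMM sequence $\{x_p\}$ with continuously varying bounds. It states that if $f$ is differentiable and has the Kurdyka-Łojasiewicz (KL) property everywhere, then

$$
\sum_p\|x_{p+1}-x_p\|<\infty\qquad\text{and}\qquad\nabla f\big(\lim_p x_p\big)=0. \tag{1.1}
$$

The difficulty is that the KL inequality is local, while the iterates are not yet known to settle near one point. Two remedies are standard. The *capture* argument goes back to Łojasiewicz [3] for gradient flows and to Absil, Mahony, and Andrews [4] for descent sequences; see also [5–7]. It shows that the iterates eventually cannot escape from a KL neighborhood. The *uniformization* argument [8–10], which is the one followed in [2], merges the local inequalities into a single inequality around the limit set.

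Our contribution is a proof that needs neither. The KL inequality bounds the gradient norm by a term of a convergent telescoping series. All terms of that series are positive, so the bound can be summed over just those indices for which it is available. The series of gradient norms is therefore finite locally in space, and compactness makes it finite. The one-step estimates and the telescoping inequality are classical, and we claim only this simplification of the way they are combined.

Sections 2 and 3 fix the setting. The complete proof of (1.1) consists of Lemma 4.1 and Theorem 5.2, and uses only elementary analysis. Sections 6 and 7 derive the rates, and Section 8 compares the proof with earlier ones.

## 2. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathscr B(x,r)$ for the open ball of center $x$ and radius $r$, and $\|h\|_A^2:=h^TAh$. A *limit point* of a sequence is the limit of one of its subsequences. Convergence of $\{x_p\}$ to $x$ is *R-linear* if $\|x_p-x\|=O(\eta^p)$ for some $\eta\in(0,1)$.

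Throughout, $f:\mathbb R^n\to\mathbb R$ is differentiable, and for the sequence under discussion we put

$$
g_p:=\|\nabla f(x_p)\|.
$$

## 3. Quadratic majorization-minimization algorithms

The following definitions are equivalent to those of [2, Section 3].

**Definition 3.1.** A *surrogate* for $f$ is given by vectors $w(x)$ and symmetric positive definite matrices $W(x)$ such that

$$
f(y\,|\,x):=f(x)+(y-x)^Tw(x)+\tfrac12\|y-x\|_{W(x)}^2\;\geqslant\;f(y)\quad\text{for all }x,y\in\mathbb R^n. \tag{3.1}
$$

**Definition 3.2.** We call $\{x_p\}$ a *$\mathscr C^0$-QMM sequence* if $w$ and $W$ are continuous and, for some $\gamma\in[0,1)$,

$$
f(x_{p+1}\,|\,x_p)\;\leqslant\;\gamma f(x_p)+(1-\gamma)\min f(\cdot\,|\,x_p)\quad\text{for all }p. \tag{3.2}
$$

The function $f(\cdot\,|\,x)-f$ is minimal at $x$, so its gradient vanishes there. Hence $w=\nabla f$. In particular, $\nabla f$ is continuous in the setting of Definition 3.2.

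## 4. Elementary properties

We need two facts about a single step. The first comes from the familiar comparison with a gradient step; see, e.g., [10, Proposition 2.8].

**Lemma 4.1.** *For every bounded $\mathscr C^0$-QMM sequence there are $c,c'>0$ such that, for all $p$,*

$$
f(x_p)-f(x_{p+1})\geqslant c\,g_p^2, \tag{4.1}
$$

$$
\|x_{p+1}-x_p\|\leqslant c'g_p. \tag{4.2}
$$

*Proof.* By continuity and compactness, the eigenvalues of all the matrices $W(x_p)$ lie in some interval $[a,b]\subset(0,\infty)$. Fix $p$, and let $h:=x_{p+1}-x_p$ and $Q(z):=z^T\nabla f(x_p)+\frac12\|z\|^2_{W(x_p)}$. By (3.1) and (3.2),

$$
f(x_{p+1})-f(x_p)\;\leqslant\;Q(h)\;\leqslant\;(1-\gamma)\,Q\big(-\nabla f(x_p)/b\big)\;\leqslant\;-\frac{1-\gamma}{2b}\,g_p^2 .
$$

This is (4.1). It also shows that $Q(h)\leqslant0$, whence $\frac a2\|h\|^2\leqslant g_p\|h\|$. This gives (4.2) with $c'=2/a$. □

**Remark 4.2.** The lemma also yields the subconvergence theorem [2, Theorem 5.2], which is not needed below. The values $f(x_p)$ are bounded and decrease, strictly so when $g_p>0$. Hence they converge, and $g_p$ and $x_{p+1}-x_p$ tend to zero. All limit points are thus stationary and have the value $\lim_pf(x_p)$. They form a compact connected set, as do the limit points of any bounded sequence whose steps tend to zero [11, Theorem 26.1].

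## 5. Finite-length convergence

We use the KL property in the generality of [2, Definition 8.1].

**Definition 5.1.** The function $f$ has the *KL property* at $x$ if there are $r,\rho>0$ and a concave, strictly increasing $\mathscr C^1$ function $\psi:(0,\rho)\to(0,\infty)$ such that

$$
\psi'\big(f(y)-f(x)\big)\,\|\nabla f(y)\|\geqslant1 \tag{5.1}
$$

whenever $y\in\mathscr B(x,r)$ and $0<f(y)-f(x)<\rho$.

The next theorem contains [2, Theorem 8.4].

**Theorem 5.2.** *Let $\{x_p\}$ be a bounded $\mathscr C^0$-QMM sequence, and suppose that $f$ has the KL property at each of its limit points. Then $\sum g_p$ and $\sum\|x_{p+1}-x_p\|$ are finite, and $\{x_p\}$ converges to a stationary point of $f$.*

*Proof.* If some $g_p$ is zero, then the sequence is constant from that index on by (4.2), and we are done. Otherwise $\{f(x_p)\}$ is strictly decreasing by (4.1). We claim that every $x\in\mathbb R^n$ is the center of an open ball $\mathcal B$ such that

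$$
\sum_{p\,:\,x_p\in\mathcal B}g_p<\infty. \tag{5.2}
$$

If $x$ is not a limit point, this sum has finitely many terms when $\mathcal B$ is small. If $x$ is a limit point, take $r,\rho,\psi$ from Definition 5.1 and let $\mathcal B:=\mathscr B(x,r)$. The numbers $t_p:=f(x_p)-f(x)$ decrease strictly and have a subsequence tending to zero, so they lie in $(0,\rho)$ from some index $m$ on. For $p\geqslant m$ with $x_p\in\mathcal B$, we use (5.1), (4.1), and concavity, in that order, to get

$$
c\,g_p\;\leqslant\;c\,\psi'(t_p)\,g_p^2\;\leqslant\;\psi'(t_p)(t_p-t_{p+1})\;\leqslant\;\psi(t_p)-\psi(t_{p+1}). \tag{5.3}
$$

The differences on the right are positive for *all* $p\geqslant m$, and their sum is at most $\psi(t_m)$. This proves (5.2).

Finitely many of these balls cover the compact closure of $\{x_p\}$. Adding the corresponding sums (5.2) gives $\sum g_p<\infty$. By (4.2), the sequence has finite length and hence a limit, where the gradient has norm $\lim_pg_p=0$. □

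## 6. The case of tame subanalytic objectives

When $\psi$ is a power, (5.3) also gives the rates of [2, Theorem 9.4]. The treatment of the resulting scalar recursion is standard [8, 12].

**Theorem 6.1.** *Let a $\mathscr C^0$-QMM sequence $\{x_p\}$ converge to $x$. Suppose that $f$ has the KL property at $x$ with $\psi(t)=\kappa t^{1/\sigma}$, where $\kappa>0$ and $\sigma\geqslant2$ is an integer. Then*

$$
\|x_p-x\|\leqslant R_p:=\sum_{k\geqslant p}\|x_{k+1}-x_k\|=
\begin{cases}
O(\eta^p)\text{ for some }\eta\in(0,1)&\text{if }\sigma=2,\\
O\big(p^{-1/(\sigma-2)}\big)&\text{if }\sigma\geqslant3.
\end{cases} \tag{6.1}
$$

*Proof.* The first inequality is the triangle inequality. As before, we may assume that no $g_p$ vanishes, so that $s_p:=(f(x_p)-f(x))^{1/\sigma}>0$. Since $x_p\to x$, both (5.1) and (5.3) apply to every $x_p$ from some index $m$ on. They read

$$
g_p\geqslant(\sigma/\kappa)s_p^{\sigma-1}\qquad\text{and}\qquad c\,g_p\leqslant\kappa(s_p-s_{p+1}).
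$$

Together with (4.2), these give $R_p=O(s_p)$ and

$$
s_p-s_{p+1}\geqslant\beta s_p^{\sigma-1},\qquad\beta:=c\sigma/\kappa^2.
$$

If $\sigma=2$, then $0<s_{p+1}\leqslant(1-\beta)s_p$, and we take $\eta=1-\beta$. If $\sigma\geqslant3$, the convexity of $s\mapsto s^{2-\sigma}$ yields

$$
s_{p+1}^{2-\sigma}-s_p^{2-\sigma}\geqslant(\sigma-2)s_p^{1-\sigma}(s_p-s_{p+1})\geqslant(\sigma-2)\beta .
$$

Hence $s_p^{2-\sigma}\geqslant(\sigma-2)\beta(p-m)$, and (6.1) follows. □

As in [2], $f$ is called *tame subanalytic* if its restriction to each open ball is globally subanalytic. To apply Theorem 6.1 to this class we quote, as [2] does, the Łojasiewicz inequality [13, Theorem ŁI]: if $F$ is a globally subanalytic $\mathscr C^1$ function on an open ball, then there are $C,\rho>0$ and $\theta\in[0,1)$ such that $\|\nabla F\|\geqslant C|F|^\theta$ wherever $0<|F|<\rho$. We obtain [2, Corollary 9.5].

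**Corollary 6.2.** *A bounded $\mathscr C^0$-QMM sequence with a tame subanalytic $\mathscr C^1$ objective converges to a stationary point $x$. It satisfies (6.1), where $\sigma\geqslant2$ is the least integer for which $f$ has the KL property at $x$ with $\psi(t)\propto t^{1/\sigma}$.*

*Proof.* Given any $z\in\mathbb R^n$, apply the quoted inequality to $f-f(z)$ on $\mathscr B(z,1)$, taking $\rho\leqslant1$. For any integer $\sigma\geqslant2$ with $1-1/\sigma\geqslant\theta$, this gives the KL property at $z$ with $\psi(t)=(\sigma/C)t^{1/\sigma}$. Now use Theorems 5.2 and 6.1. □

## 7. The case of $\mathscr C^2$ objectives

The rate in [2, Theorem 10.2] follows directly from (4.1) and the Taylor estimates used there.

**Theorem 7.1.** *Let a $\mathscr C^0$-QMM sequence $\{x_p\}$ converge to $x$, with $x_p\neq x$ for all $p$, and let $f$ be $\mathscr C^2$ near $x$. If no limit point of the directions $u_p:=(x_p-x)/\|x_p-x\|$ lies in the null space of $\nabla^2f(x)$, then the convergence is R-linear.*

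*Proof.* Put $e_p:=\|x_p-x\|$ and $t_p:=f(x_p)-f(x)\geqslant0$. By (4.1), $g_p\to0$, so $\nabla f(x)=0$. Taylor expansion then gives

$$
t_p=O(e_p^2)\qquad\text{and}\qquad g_p/e_p=\|\nabla^2f(x)u_p\|+o(1).
$$

By the hypothesis and the compactness of the unit sphere, $\liminf_p g_p/e_p>0$. Thus $e_p^2=O(t_p-t_{p+1})$ by (4.1). Consequently, $t_p\leqslant K(t_p-t_{p+1})$ for some $K>1$ and all large $p$. So $t_p$ decays geometrically, and so does $e_p^2=O(t_p)$. □

**Remark 7.2.** In the version of [2] cited here, Corollary 10.3 replaces the condition on $\{u_p\}$ by the assumption that $x$ is an isolated stationary point with $\nabla^2f(x)\neq0$. That assumption is insufficient. Let

$$
f(u,v):=\tfrac12\big(u^2+v^2-\ln(1+v^2)\big).
$$

Its only stationary point is the origin, where the Hessian is $\operatorname{diag}(1,0)$. Since $\nabla^2f\preceq2I$ everywhere, $W=2I$ defines a surrogate. For $\gamma=0$ and $x_0=(0,1)$, the iterates are $(0,v_p)$ with

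$$
v_{p+1}=v_p\Big(1-\frac{v_p^2}{2(1+v_p^2)}\Big).
$$

Then $v_p\downarrow0$ and $v_{p+1}/v_p\to1$, which rules out R-linear convergence. The results proved above are unaffected.

## 8. Summary and comparison with earlier proofs

The proofs discussed in the introduction all use one-step estimates and a concavity inequality of the type (5.3). They differ from ours in what must be established before that inequality is summed.

First, the proof in [2] begins with subconvergence, obtained from the fixed points, strict monotonicity, and outer semicontinuity of a set-valued map. It then shows that the iterates approach their limit set, and builds a common function $\psi$ on a uniform neighborhood of that set [2, Lemma 8.2]. Shorter versions of uniformization appear in [9, Lemma 6] and, for exact MM with subanalytic objectives, in [10, Proposition 2.12]. They still merge the local inequalities and show that a tail of the sequence lies where the merged inequality holds. We borrow the finite cover from these arguments, but use it only to add finitely many finite sums. The functions $\psi$ attached to different balls are never compared.

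Second, the shortest earlier route that we know combines estimates like those of Lemma 4.1 with the capture argument of [4, Theorem 3.2]; see [6, Theorem 2.3] and, for general $\psi$, [7, Theorem 1]. One selects an iterate for which both the distance to a limit point and $\psi(t_p)$ are small relative to $r$. An induction or a first-exit argument then proves together that the path is short and that it stays in the ball, since each assertion is needed for the other. This selection and this induction are absent from the proof of Theorem 5.2. Capture does have the advantage of requiring the KL property at only one limit point, but the theorem of [2] assumes it everywhere.

Finally, our argument does not contain capture implicitly. Once the values are strictly decreasing, the proof that $\sum g_p<\infty$ uses only boundedness, the KL property, and (4.1), with no information about step lengths. For example, it applies to $f(x)=(x^2-1)^2$ and

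$$
x_p=(-1)^p\sqrt{1+2^{-p}},
$$

which satisfies (4.1) with $c=3/128$ but jumps forever between neighborhoods of $1$ and $-1$. For QMM sequences, the step bound (4.2) converts summability of the gradient norms into finite length.
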